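\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Img}{\mathrm{Im}}

\title{Singular Motions with One Degree of Underactuation:\\
Existence of Virtual Holonomic Constraints\\ and Orbital Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies smooth mechanical systems with one degree of underactuation, and their trajectories on which the unactuated momentum $p$ has a zero. Surov proved that such a trajectory lies on no controlled invariant virtual holonomic constraint (VHC) if the velocity and the unactuated force $g$ are nonzero at that instant. We replace this sufficient condition by necessary and sufficient ones, for constraints defined near the path. A smooth trajectory admits a VHC near an instant of nonzero velocity exactly when $g$ is a smooth multiple of $p$. When the zeros of $p$ have finite order, we also give exact conditions at rest times and for whole periodic trajectories.

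We then show that the singularity itself provides stabilizability. A periodic trajectory with an embedded orbit that satisfies Surov's hypotheses can be orbitally stabilized at any exponential rate, unless $\dot p/g$ equals $-1$ or $-2$ at the singularity. Both exceptions occur. Even in these cases, nearby states can be steered onto the orbit in finite time, unless a quadratic form determined by the system vanishes at the singular configuration. Finally, for smooth embedded periodic orbits on which the zeros of $p$ have finite order, we give an explicit necessary and sufficient test for exponential orbital stabilizability by smooth feedback.
\end{abstract}

\section{Introduction}

We study mechanical systems of the form
\begin{equation}\label{eq:sys}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)=B(q)u,
\end{equation}
where $q$ ranges over an open set $Q\subset\R^n$, $n\ge2$, and $u\in\R^{n-1}$. Here $M$ is positive definite, $C$ depends linearly on $\dot q$, and $B$ has rank $n-1$ everywhere. All coefficients are smooth, which in this paper means $C^\infty$. A \emph{trajectory} is a $C^2$ curve $q_*(t)$ that solves~\eqref{eq:sys} with a continuous input $u_*(t)$.

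Fix a smooth, nowhere zero row vector $B_\perp(q)$ with $B_\perp B=0$, for instance the vector of signed maximal minors of $B$. The \emph{unactuated momentum} and the \emph{unactuated force} are
\[
p=B_\perp(q)M(q)\dot q,\qquad g=B_\perp(q)G(q).
\]
A standard way to plan trajectories is to prescribe a path $q=\phi(\theta)$. The curve $\phi(\theta(t))$ is a trajectory if and only if $\theta(t)$ solves the \emph{reduced dynamics}~\cite{Shiriaev05}
\begin{equation}\label{eq:reduced}
\alpha(\theta)\ddot\theta+\beta(\theta)\dot\theta^2+\gamma(\theta)=0,
\end{equation}
where $\alpha=B_\perp M\phi'$, $\beta=B_\perp\big(M\phi''+C(\phi,\phi')\phi'\big)$ and $\gamma=B_\perp G$ are evaluated on the path. Along such a trajectory $p=\alpha\dot\theta$ and $g=\gamma$. In~\cite{Maggiore13,Consolini18} the path is called a virtual holonomic constraint only if its whole tangent bundle is controlled invariant. We use the following local form of that notion.

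\begin{defn}\label{def:vhc}
A \emph{virtual holonomic constraint} (VHC) on an open set $U\subset Q$ is a smooth map $h:U\to\R^{n-1}$, with $\mathrm{rank}\,dh=n-1$ on $h^{-1}(0)$, for which some smooth feedback makes the closed-loop vector field tangent to
\[
\Gamma=\{(q,\dot q)\mid h(q)=0,\ dh(q)\dot q=0\}.
\]
A trajectory \emph{admits a VHC} if it lies in $h^{-1}(0)$ for some such $U$ and $h$. It admits a VHC \emph{near $t_s$} if its restriction to some neighborhood of $t_s$ does.
\end{defn}

Our nonexistence statements apply in particular to constraints defined on all of $Q$. Our existence statements provide $h$ on a neighborhood of the path.

The starting point of this paper is a theorem of Surov~\cite[Theorem~2]{Surov25}. If at some time $t_s$
\begin{equation}\label{eq:surov}
\dot q_*(t_s)\ne0,\qquad p(t_s)=0,\qquad g(t_s)\ne0,
\end{equation}
then the reduced dynamics have a non-removable singularity and the trajectory admits no VHC. Trajectories of this kind are produced by the planning method of~\cite{Surov18}. The theorem leaves two questions open.

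The first is which trajectories do admit a VHC. A path with $\alpha\ne0$ is always controlled invariant~\cite{Maggiore13}, and the motions on such regular constraints are studied in~\cite{Mohammadi17}. This fact and~\eqref{eq:surov} do not decide what happens when $p$ and $g$ vanish together, or when the trajectory comes to rest.

The second is whether the excluded trajectories can be stabilized. In~\cite{Surov25} this is examined for the PVTOL aircraft, by a Lie bracket computation and a numerically evaluated Gramian. Designs based on transverse linearization~\cite{Banaszuk95,Shiriaev05,Saetre19,Surov25b} take controllability of the linearization, or solvability of a Riccati equation, as a hypothesis to be checked for each trajectory. Criteria for local controllability around closed orbits of general systems appear in~\cite{Nam92,Grochowski14}. We know of no earlier result that derives stabilizability from the singularity itself.

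Our results are the following.
\begin{itemize}
\item Theorem~\ref{thm:vhc} gives necessary and sufficient conditions for a smooth trajectory to admit a VHC. Near an instant of nonzero velocity, the condition is that $g$ be a smooth multiple of $p$. Rest times and whole periodic trajectories are characterized when the zeros of $p$ have finite order.
\item Theorem~\ref{thm:exp} shows that a periodic trajectory with an embedded orbit satisfying~\eqref{eq:surov} has a transverse linearization that is controllable on arbitrarily short intervals around $t_s$, provided $\dot p(t_s)/g(t_s)\notin\{-1,-2\}$. Neither exceptional value can be dropped.
\item Theorem~\ref{thm:ctrl} shows that states near a periodic trajectory satisfying~\eqref{eq:surov} can be steered onto it, whatever the value of $\dot p/g$, provided the quadratic form $S$ defined below is not identically zero on the actuated directions at $q_*(t_s)$.
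\item Theorem~\ref{thm:test} decides exponential orbital stabilizability by smooth feedback for every smooth embedded periodic orbit on which the zeros of $p$ have finite order.
\end{itemize}

Section~\ref{sec:pvtol} describes a PVTOL motion that has no VHC although~\eqref{eq:surov} never holds on it. Section~\ref{sec:vhc} treats the existence of VHCs, and Section~\ref{sec:stab} treats stabilizability. Section~\ref{sec:pendubot} applies the results to the Pendubot. Section~\ref{sec:discussion} shows that the exceptional cases occur, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
\begin{itemize}
\item We put $\omega=B_\perp M$ and $Y=M^{-1}B$. The space of \emph{actuated directions} is $\F(q)=\ker[\omega(q)]=\Img[Y(q)]$. Thus $p=0$ means $\dot q\in\F(q)$.
\item $S_q$ is the quadratic form
\[
S_q(v)=\sum_{i,j}\frac{\partial\omega_i}{\partial q_j}v_iv_j-B_\perp(q)C(q,v)v,
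\]
and $S_q(\cdot,\cdot)$ is the associated symmetric bilinear form. On $\F$ it is, up to a factor, the unactuated component of the symmetric product used to study controllability at rest (see, e.g.,~\cite{Cortes00}).
\item Along a trajectory we write $p(t)$, $g(t)$ and $\sigma(t)=S_{q_*(t)}(\dot q_*(t))$. Multiplying~\eqref{eq:sys} by $B_\perp$ gives
\begin{equation}\label{eq:pdot}
\dot p=\sigma-g .
\end{equation}
Rescaling $B_\perp$ multiplies $p$, $g$ and $S_q|_{\F}$ by the same function.
\item A \emph{rest time} is a time at which $\dot q_*=0$. A zero of a smooth function has \emph{finite order} if some derivative is nonzero there. For an analytic system and trajectory, all zeros of $p$ have finite order unless $p\equiv0$.
\end{itemize}

\section{Motivating Example: Level Flight of a PVTOL Aircraft}\label{sec:pvtol}

The aircraft model used in~\cite{Surov25} is
\[
\ddot q_1=-u_1\sin q_3,\qquad \ddot q_2=u_1\cos q_3-1,\qquad \ddot q_3=u_2 ,
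\]
with position $(q_1,q_2)$ and attitude $q_3$. For $B_\perp=(\cos q_3,\sin q_3,0)$ we get
\[
p=\dot q_1\cos q_3+\dot q_2\sin q_3,\quad g=\sin q_3,\quad
S_q(v)=v_3(v_2\cos q_3-v_1\sin q_3).
\]
Any smooth function $q_1(t)$ defines a level flight through $q_2=0$ and $q_3=-\arctan\ddot q_1$. On such a flight $g/p=-\ddot q_1/\dot q_1$. The choice $q_1=\sin^3t$ gives
\begin{equation}\label{eq:level}
q_*(t)=\phi(\sin t),\qquad
\phi(\theta)=\big(\theta^3,\ 0,\ -\arctan(6\theta-9\theta^3)\big)^\top ,
\end{equation}
where $\phi$ is an analytic embedding.

\begin{prop}\label{prop:level}
Trajectory~\eqref{eq:level} does not satisfy~\eqref{eq:surov} at any time, and it admits no VHC.
\end{prop}

\begin{proof}
The zeros of $p$ are the multiples of $\pi/2$. The odd multiples are rest times, and $g=0$ at the even ones. So~\eqref{eq:surov} never holds.

Since $\dot q_*(0)=(0,0,-6)^\top\neq0$, time is a regular parameter on the path near $q_*(0)$. With this parameter $\alpha=p$ and $\gamma=g$. If the system is placed at rest at a nearby point of the path and is to remain on the path, then~\eqref{eq:reduced} forces $\ddot\theta=-g(\theta)/p(\theta)$. This behaves like $2/\theta$ as $\theta\to0$, so no smooth feedback can produce it.
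\end{proof}

The obstruction is therefore a pole of $g/p$, which can be present even where $g$ vanishes. We shall see that the same pole makes~\eqref{eq:level} exponentially orbitally stabilizable.

\section{Existence of a Virtual Holonomic Constraint}\label{sec:vhc}

We first show that controlled invariance is equivalent to removability of the singularities of~\eqref{eq:reduced}. The necessity part refines the separation of terms by their degree in $\dot q$ that is used in~\cite{Surov25}.

\begin{lem}\label{lem:div}
Let $\mathcal C\subset Q$ be a connected smooth embedded curve with a regular parametrization $\phi$, taken periodic if $\mathcal C$ is closed. Then $\mathcal C$ is a component of the zero set of a VHC if and only if there are smooth functions $\Psi_1,\Psi_2$ on $\mathcal C$ with
\begin{equation}\label{eq:div}
\gamma=-\alpha\Psi_1,\qquad \beta=-\alpha\Psi_2 .
\end{equation}
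It is enough to verify~\eqref{eq:div} near each point of $\mathcal C$, in any regular local parameter.
\end{lem}

\begin{proof}
A closed-loop vector field tangent to $T\mathcal C$ is given there by $\ddot\theta=a(\theta,\dot\theta)$ with $a$ smooth. Since $B$ has constant rank, a smooth function $a$ arises from a smooth feedback on $T\mathcal C$ exactly when the force it requires lies in $\Img[B]$. This means $\alpha a+\beta\dot\theta^2+\gamma\equiv0$. Given such an $a$, take $\Psi_1=a(\theta,0)$ and $\Psi_2=a(\theta,1)-a(\theta,0)$. Given~\eqref{eq:div}, take $a=\Psi_1+\Psi_2\dot\theta^2$.

Tangency is an affine condition on $u$, so feedbacks defined over overlapping arcs can be combined by a partition of unity. The normal bundle of $\mathcal C$ is orientable, hence trivial. Therefore $\mathcal C$ is the regular zero set of a map $h$ on a tubular neighborhood $U$. The feedback extends smoothly from the closed submanifold $T\mathcal C$ to $U\times\R^n$.
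\end{proof}

The next theorem expresses this condition in terms of the trajectory alone.

\begin{thm}\label{thm:vhc}
Let $q_*$ be a smooth trajectory of~\eqref{eq:sys}.
\begin{enumerate}
\item[(i)] Let $\dot q_*(t_s)\ne0$. Then $q_*$ admits a VHC near $t_s$ if and only if
\begin{equation}\label{eq:moving}
g(t)=\nu(t)\,p(t)\quad\text{near }t_s\text{, for some smooth function }\nu .
\end{equation}
For trajectories of class $C^2$, the condition remains necessary with $\nu\in C^1$.
\item[(ii)] Let $\dot q_*(t_s)=0$, and let the zero of $p$ at $t_s$ have finite order. Then $q_*$ admits a VHC near $t_s$ if and only if $\ddot q_*(t_s)\ne0$, $q_*(t_s+s)=q_*(t_s-s)$ for small $s$, and
\begin{equation}\label{eq:rest}
\frac{g(t)}{p(t)}=-\frac1{t-t_s}+O(1)\quad\text{as }t\to t_s .
\end{equation}
\item[(iii)] Let $q_*$ be periodic with minimal period $T$, and let all zeros of $p$ have finite order. Then $q_*$ admits a VHC if and only if the conditions in (i) or (ii), as appropriate, hold at every time, and one of the following is true:
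\begin{itemize}
\item $q_*$ is injective on $[0,T)$;
\item for some $t_0$, $q_*(t_0+s)=q_*(t_0-s)$ for all $s$, and $q_*$ is injective on $[t_0,t_0+T/2]$.
\end{itemize}
\end{enumerate}
\end{thm}

\begin{proof}
(i) If a VHC exists, write $q_*=\phi(\theta_*)$. Then $\theta_*$ is as smooth as $q_*$, and $\dot\theta_*(t_s)\ne0$. By~\eqref{eq:div},
\begin{equation}\label{eq:ratio}
g=-\frac{\Psi_1(\theta_*)}{\dot\theta_*}\,p\qquad\text{wherever }\dot\theta_*\neq0,
\end{equation}
which proves necessity. Conversely, take $\phi=q_*$ near $t_s$. Then $\alpha=p$ and $\gamma=g$. Since $\theta=t$ solves~\eqref{eq:reduced}, we also have $\beta=-g$. Thus~\eqref{eq:moving} gives~\eqref{eq:div}.

(ii) Set $t_s=0$ and suppose that a VHC exists. For small $t\ne0$ we have $p\neq0$, so $\alpha(\theta_*)\ne0$. Dividing~\eqref{eq:reduced} by $\alpha$ gives
\begin{equation}\label{eq:ode}
\ddot\theta_*=\Psi_1(\theta_*)+\Psi_2(\theta_*)\dot\theta_*^2 .
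\end{equation}
By continuity this also holds at $t=0$. The solution $\theta_*$ is not constant and $\dot\theta_*(0)=0$. Uniqueness of solutions of~\eqref{eq:ode} therefore gives $\ddot\theta_*(0)\ne0$ and $\theta_*(-t)=\theta_*(t)$. By~\eqref{eq:ratio} and~\eqref{eq:ode},
\[
g/p=-\ddot\theta_*/\dot\theta_*+\Psi_2\dot\theta_*=-1/t+O(1).
\]

For the converse we use Whitney's theorem that a smooth even function of $t$ is a smooth function of $t^2$~\cite{Whitney43}. It gives $q_*(t)=\phi(t^2)$, with $\phi$ smooth on a two-sided neighborhood of $0$ and $\phi'(0)=\ddot q_*(0)/2\ne0$. Since $p=2t\,\alpha(t^2)$, we can write $\alpha=\theta^j\tilde\alpha$ with an integer $j\ge0$ and a smooth $\tilde\alpha$, $\tilde\alpha(0)\neq0$. Substituting $\theta=t^2$ into~\eqref{eq:reduced} yields $\gamma=-2\alpha-4\theta\beta$ for $\theta\ge0$. Hence
\[
\frac gp+\frac1t=-2t\,\frac{\beta(t^2)}{\alpha(t^2)} .
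\]
By~\eqref{eq:rest}, $\beta=O(\theta^{j-1/2})$ as $\theta\downarrow0$. So the Taylor coefficients of $\beta$ of order less than $j$ vanish, and the same then holds for $\gamma$. Thus $\beta/\alpha$ and $\gamma/\alpha$ are smooth on a two-sided neighborhood of $0$, and Lemma~\ref{lem:div} applies.

(iii) Assume the stated conditions. By the symmetry in (ii), $q_*$ is not injective near any rest time. In the first case there are therefore no rest times, and the path is an embedded circle. In the second case the only rest times in $[t_0,t_0+T/2]$ are the endpoints. Prolonging the path slightly at both ends, by the maps $\phi$ from (ii), gives an embedded open arc. In both cases~\eqref{eq:div} holds near every point, and Lemma~\ref{lem:div} provides a VHC.

Conversely, let $q_*$ lie on a component $\mathcal C$ of the zero set of a VHC. The local conditions follow from (i) and (ii). Write $q_*=\phi(\theta_*)$ with $\theta_*$ real valued. Equation~\eqref{eq:ode} holds for all $t$, because the zeros of $p$ are isolated. On an interval without rest times, $e=\dot\theta_*^2$, viewed as a function of $\theta$, solves the linear equation
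\[
e'=2\Psi_1+2\Psi_2e .
\]
If $\mathcal C$ is closed, let $\ell$ be the minimal period of $\phi$, and extend $e$ to $\R$ as a solution of this equation. Then $\Delta(\theta)=e(\theta+\ell)-e(\theta)$ solves the homogeneous equation, so it is identically zero or has no zeros.

Suppose there are no rest times. Then $\mathcal C$ is closed and is covered some number $k$ of times per period. The function $e$ has period $k\ell$, which forces $\Delta\equiv0$. The state thus repeats after one turn. So $k=1$, and $q_*$ is injective on $[0,T)$.

Otherwise, let $t_0<t_1$ be consecutive rest times. By uniqueness, $\theta_*$ is symmetric about both. We may assume that it increases from $\theta_0$ to $\theta_1$ on $[t_0,t_1]$, so that $\Psi_1(\theta_0)>0>\Psi_1(\theta_1)$. Injectivity of $q_*$ on $[t_0,t_1]$ can fail only if $\mathcal C$ is closed and $\theta_1\ge\theta_0+\ell$. In that case $\Delta(\theta_0)\ge0\ge\Delta(\theta_1-\ell)$, so $\Delta\equiv0$ and $e(\theta_0+\ell)=0$. Hence $\theta_1=\theta_0+\ell$, which contradicts the signs of $\Psi_1$. Thus $q_*$ is injective on $[t_0,t_1]$. Every period is a multiple of $t_1-t_0$, since it maps rest times to rest times. It follows that $T=2(t_1-t_0)$.
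\end{proof}

\begin{rem}
Under~\eqref{eq:surov}, identity~\eqref{eq:moving} already fails at $t=t_s$, so we recover~\cite[Theorem~2]{Surov25}. More generally, let $\dot q_*(t_s)\neq0$ and let $p$ have a zero of finite order $k$ at $t_s$. Then a VHC exists near $t_s$ exactly when $g$ vanishes there to order at least $k$.
\end{rem}

\section{Stabilizability of Singular Trajectories}\label{sec:stab}

In this section $q_*$ is a $T$-periodic trajectory. Unless stated otherwise it is only of class $C^2$, which is the regularity provided by the method of~\cite{Surov18}. Its \emph{orbit} is the set of states $(q_*(t),\dot q_*(t))$, and $d$ denotes the distance to the orbit. We call $q_*$ \emph{simple} if $t\mapsto(q_*,\dot q_*)$ is an embedding of $\R/T\mathbb Z$.

\begin{defn}
A state feedback \emph{stabilizes $q_*$ at rate $c>0$} if it is defined near the orbit, equals $u_*$ on it, and all closed-loop solutions starting near the orbit satisfy $d(t)\le\mathrm{const}\cdot e^{-ct}d(0)$ for $t\geq0$.

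The trajectory is \emph{orbitally controllable} if for each $\varepsilon>0$ the orbit has a neighborhood with the following property. Every state in it can be brought onto the orbit in time at most $4T$ by a piecewise continuous input, while $(q,\dot q,u)$ stays within $\varepsilon$ of the closed curve $(q_*,\dot q_*,u_*)$.
\end{defn}

\subsection{Abnormal Covectors}

Put $Z=\omega^\top/|\omega|^2$ and decompose the velocity as $\dot q=Y(q)z+Z(q)p$, with $z\in\R^{n-1}$. Let $y=(q,p)$ and $x=(y,z)$. In these coordinates~\eqref{eq:sys} becomes
\begin{equation}\label{eq:normal}
\dot y=f(y,z):=\begin{pmatrix}Yz+Zp\\ S_q(Yz+Zp)-g(q)\end{pmatrix},\qquad \dot z=\bar u ,
\end{equation}
where $\bar u-u$ is a smooth function of the state. Below, $f$ and its partial derivatives $f_y,f_z$ are evaluated along the trajectory when no arguments are shown.

A nonzero row vector function $\eta=(\eta_q,\lambda)$, with $\lambda$ scalar, is \emph{abnormal} on a nondegenerate interval if it satisfies there
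\begin{equation}\label{eq:abn}
\dot\eta=-\eta f_y,\qquad \eta f_z=0,\qquad \eta f=0 .
\end{equation}
These are the classical abnormal multipliers for free final time; see~\cite{Agrachev04}, and~\cite{Chyba02} for mechanical systems. Both $\eta$ and $p$ are of class $C^2$, because $f_y$ and $\sigma-g$ are $C^1$ in time. Our proofs rest on the fact that $\lambda$ obeys a scalar equation whose leading coefficient is $p$.

\begin{lem}\label{lem:abn}
(a) Every abnormal covector satisfies
\begin{gather}
\eta_q=-\dot\lambda\,\omega-2\lambda S_{q_*}(\dot q_*,\cdot),\label{eq:etaq}\\
p\dot\lambda+(\sigma+g)\lambda=0,\quad\text{equivalently}\quad \tfrac{d}{dt}(\lambda p)=-2g\lambda .\label{eq:key}
\end{gather}
In particular, $\lambda$ and $\dot\lambda$ never vanish together, and every zero of $\lambda$ is a zero of $p$.

(b) Suppose that $p$ and $g$ do not both vanish identically. Then an abnormal covector on $[0,2T]$, if one exists, is unique up to a constant factor. It extends to an abnormal covector on $\R$ with $\eta(t+T)=\Lambda\eta(t)$ for a real $\Lambda\ne0$.
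\end{lem}

\begin{proof}
(a) Let $\zeta=\eta_q+2\lambda S_{q_*}(\dot q_*,\cdot)$. The condition $\eta f_z=0$ reads $\zeta Y=0$, and the last component of $\dot\eta=-\eta f_y$ reads $\dot\lambda=-\zeta Z$. Hence $\zeta=-\dot\lambda\omega$, which is~\eqref{eq:etaq}. Consequently
\[
0=\eta f=\eta_q\dot q_*+\lambda(\sigma-g)=-\dot\lambda p-\lambda(\sigma+g).
\]
The second form of~\eqref{eq:key} follows from~\eqref{eq:pdot}. If $\lambda=\dot\lambda=0$ at some time, then $\eta$ vanishes there by~\eqref{eq:etaq}, and hence everywhere. So $\dot\lambda\neq0$ at a zero of $\lambda$, and~\eqref{eq:key} gives $p=0$.

(b) By~\eqref{eq:pdot} and the hypothesis, $(p,\sigma+g)\ne(0,0)$ at some time in $[0,T]$. At that time~\eqref{eq:key} confines $(\lambda,\dot\lambda)$ to a line, and this pair determines $\eta$. So any two abnormal covectors on $[0,T]$ are proportional. Applying this to $\eta(t)$ and $\eta(t+T)$ gives $\eta(t+T)=\Lambda\eta(t)$ on $[0,T]$. Since $f_y$ is periodic, the solution of $\dot\eta=-\eta f_y$ satisfies this identity on $\R$. The other two conditions in~\eqref{eq:abn} then hold on $\R$ as well.
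\end{proof}

\subsection{Exponential Orbital Stabilization}

Let $q_*$ be simple. We recall the transverse linearization~\cite{Banaszuk95} in a form that allows a merely continuous $u_*$. Write~\eqref{eq:normal} as $\dot x=F(x)+B_0\bar u$, with $F=(f^\top,0)^\top$ and $B_0=(0,I)^\top$, and let $A=dF(x_*)$.

Choose a smooth periodic $2n\times(2n-1)$ matrix $E$ such that $[\dot x_*,E]$ is invertible. A frame of the orthogonal complement of a smooth approximation of $\dot x_*$ will do. Define $P$ by $PE=I$ and $P\dot x_*=0$. The formula $x=x_*(\tau)+E(\tau)\rho$ gives $C^1$ coordinates near the orbit, and $|\rho|$ is comparable to $d$. With $w=\bar u-\bar u_*(\tau)$, the dynamics read
\[
(\dot x_*+\dot E\rho)(\dot\tau-1)+E\dot\rho=(AE-\dot E)\rho+B_0w+O(|\rho|^2),
\]
where the coefficients are evaluated at $\tau$. Therefore $\dot\tau=1+O(|\rho|+|w|)$ and
\begin{equation}\label{eq:transverse}
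\frac{d\rho}{d\tau}=\hat A\rho+\hat Bw+O(|\rho|^2+|w|^2),\qquad
\hat A=P(AE-\dot E),\quad \hat B=PB_0 .
\end{equation}
The pair $(\hat A,\hat B)$ is the transverse linearization. By Kalman's criterion, it fails to be controllable on a nondegenerate compact interval $J$ exactly when a nonzero row vector function $\chi$ satisfies
\begin{equation}\label{eq:chi}
\dot\chi=-\chi\hat A,\qquad \chi\hat B=0\qquad\text{on }J .
\end{equation}

\begin{lem}\label{lem:transverse}
Let $q_*$ be simple.

(a) The relation $\chi P=(\eta,0)$ is a bijection between nonzero solutions of~\eqref{eq:chi} and abnormal covectors on $J$.

(b) If there is no abnormal covector on some such interval $J$, then for every $c>0$ a continuous feedback stabilizes $q_*$ at rate $c$. The feedback is smooth if $q_*$ is.
\end{lem}

\begin{proof}
(a) Let $\chi$ solve~\eqref{eq:chi} and put $\psi=\chi P$. Then $\psi E=\chi$, $\psi B_0=0$ and $\psi\dot x_*=0$. Hence $\psi=(\eta,0)$ and $\eta f=\psi F=0$. For a smooth $\tilde u$ uniformly close to $\bar u_*$, the matrix $[F+B_0\tilde u,E]$ is invertible and $C^1$ in time, and $\psi[F+B_0\tilde u,E]=(0,\chi)$. So $\psi$ is $C^1$. Now
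\[
(\dot\psi+\psi A)E=\dot\chi+\chi\hat A=0,\qquad
(\dot\psi+\psi A)\dot x_*=\tfrac d{dt}(\psi F)=0 .
\]
Thus $\dot\psi=-\psi A$, which gives the first two equations in~\eqref{eq:abn}.

Conversely, if $\eta$ is abnormal, then $\psi=(\eta,0)$ satisfies $\dot\psi=-\psi A$ and annihilates $B_0$ and $\dot x_*$. So $\chi=\psi E$ satisfies $\chi P=\psi$ and~\eqref{eq:chi}.

(b) We use the classical weighted Gramian feedback (see~\cite[Ch.~14]{Rugh96}). Let $X$ be the transition matrix of $\hat A$. Take $D$ so large that every interval of length $D$ contains a translate of $J$ by a multiple of $T$. By (a), the periodic matrix
\[
W(\tau)=\int_\tau^{\tau+D}e^{-2c(s-\tau)}X(\tau,s)\hat B(s)\hat B(s)^\top X(\tau,s)^\top ds
\]
is positive definite. Differentiation gives $W'\succeq2cW+\hat AW+W\hat A^\top-\hat B\hat B^\top$. Set $w=-\hat B^\top W^{-1}\rho$ and $V=\rho^\top W^{-1}\rho$. Along~\eqref{eq:transverse} we get $dV/d\tau\le-2cV+O(|\rho|^3)$. Hence $\dot V\le-cV$ near the orbit. Since $c$ is arbitrary, the claim follows.
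\end{proof}

\begin{thm}\label{thm:exp}
Let $q_*$ be a simple periodic trajectory with $p(t_s)=0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\sigma(t_s)\ne0$ and $\sigma(t_s)\ne-g(t_s)$; equivalently, $\dot p(t_s)\notin\{-g(t_s),-2g(t_s)\}$;
\item[(b)] $q_*$ is smooth, the zero of $p$ at $t_s$ has finite order $k$, and $(t-t_s)g/p$ tends neither to $-k/2$ nor to $-(k+1)/2$ as $t\to t_s$.
\end{enumerate}
Then the transverse linearization is controllable on every nondegenerate compact interval containing $t_s$. For every $c>0$, a continuous feedback stabilizes $q_*$ at rate $c$, and this feedback is smooth if $q_*$ is.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:transverse}, it suffices to show that such an interval carries no abnormal covector. Suppose that it does.

In case (a), equation~\eqref{eq:key} at $t_s$ gives $\lambda(t_s)=0$, so $\dot\lambda(t_s)\ne0$. Differentiating the first form of~\eqref{eq:key} at $t_s$ gives
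\[
0=(\dot p+\sigma+g)\dot\lambda=2\sigma\dot\lambda ,
\]
which contradicts $\sigma(t_s)\ne0$.

In case (b), $\lambda$ is smooth and has at most a simple zero at $t_s$. So $\mu=\lambda p$ has a zero of order $j\in\{k,k+1\}$. By~\eqref{eq:key},
\begin{equation}\label{eq:residue}
\frac gp=-\frac{\dot\mu}{2\mu}=-\frac{j}{2(t-t_s)}+O(1),
\end{equation}
contrary to the hypothesis.
\end{proof}

\begin{rem}
If $q_*=\phi(\theta_*)$ and $\dot q_*(t_s)\neq0$, then $\dot p=\alpha'\dot\theta_*^2$ and $g=-\beta\dot\theta_*^2$ at $t_s$. Condition (a) then says that $\alpha'\ne\beta$ and $\alpha'\ne2\beta$ at the singular point.

The tic-toc maneuver of~\cite{Surov25} passes through $q=(0,0,\pi/2)^\top$ with $\dot q=(1,0,-2)^\top$. There $p=0$, $\sigma=2$ and $g=1$, so (a) proves the controllability found numerically in that paper. The level flight~\eqref{eq:level} is simple, and at $t=0$ it has $k=2$ and $tg/p\to-2$. So (b) applies to it.
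\end{rem}

For motions that avoid the equilibrium configurations $\{g=0\}$, condition (a) is automatically met at some zero of $p$.

\begin{cor}\label{cor:noneq}
Let $q_*$ be a simple periodic trajectory along which $g$ never vanishes, and suppose that $p$ has a zero. The latter always holds if $q_*$ has a rest time or if $Q=\R^2$. Then $q_*$ admits no VHC, and it can be stabilized at every rate $c>0$.
\end{cor}

\begin{proof}
A rest time is a zero of $p$. If $Q=\R^2$ and $p$ had no zero, then $q_*$ would be a closed transversal of the nowhere zero planar vector field $Y$. This is impossible by Poincar\'e--Bendixson theory.

Choose the sign of $B_\perp$ so that $g>0$. After a zero of $p$ with $\dot p<0$, the next zero has $\dot p\ge0$. By periodicity, there is thus a zero $t_s$ with $\dot p(t_s)\ge0$. There $\sigma=\dot p+g>0$, so $\dot q_*(t_s)\ne0$. Theorem~\ref{thm:vhc}(i) and Theorem~\ref{thm:exp}(a) both apply at $t_s$.
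\end{proof}

\subsection{Orbital Controllability}

When the linearization is not controllable, second-order terms can supply the missing direction. Steps~1 and~3 of the next proof follow the classical argument behind the generalized Legendre--Clebsch condition~\cite[Ch.~20]{Agrachev04}. The new point is Step~2, which shows that periodicity and a zero of $p$ force this condition to fail.

\begin{thm}\label{thm:ctrl}
Let $q_*$ be a periodic trajectory along which $p$ and $g$ do not both vanish identically. Let $p(t_s)=0$ and $q_s=q_*(t_s)$. If $S_{q_s}$ is not identically zero on $\F(q_s)$, or if $g(t_s)=0$, then $q_*$ is orbitally controllable.
\end{thm}

\begin{proof}
\emph{Step 1: the endpoint map.} The nominal input carries any state near the orbit to a state near $x_*(0)$ in time at most $T$. So we may start from $x_0=(y_0,z_0)$ near $x_*(0)$.

Fix a smooth function $\vartheta$ with $\vartheta(0)=1$ and $\vartheta(2T)=0$. Let $\mathcal A$ be the space of pairs $a=(\kappa,w)$, where $\kappa\in\R$ and $w:(0,2T)\to\R^{n-1}$ is smooth with compact support. Define $\Phi(x_0,a)=y(2T)-y_*(2T)$, where
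\[
\dot y=(1+\kappa)f(y,z),\quad y(0)=y_0,\quad z=z_*+w+\vartheta\,(z_0-z_*(0)).
\]
If $\Phi(x_0,a)=0$, then rescaling time by $1+\kappa$ gives a solution of~\eqref{eq:normal} from $x_0$ to $x_*(2T)$, with input $\bar u=\dot z/(1+\kappa)$. It therefore suffices to find a finite-dimensional subspace of $\mathcal A$ in which every neighborhood of $0$ contains a zero of $\Phi(x_0,\cdot)$ for all $x_0$ close enough to $x_*(0)$. On finite-dimensional subspaces, $\Phi$ is smooth near $(x_*(0),0)$.

The derivative of $\Phi$ in $a$ at $(x_*(0),0)$ is $La=\xi(2T)$, where
\[
\dot\xi=f_y\xi+f_zw+\kappa f,\qquad \xi(0)=0 .
\]
If $\dot\eta=-\eta f_y$, then $\eta(2T)La=\int_0^{2T}\eta(f_zw+\kappa f)\,dt$ and $\frac d{dt}(\eta f)=\eta f_z\dot z_*$. So a nonzero $\eta(2T)$ annihilates $\Img[L]$ exactly when $\eta$ is abnormal on $[0,2T]$. If there is no abnormal covector, then $L$ is onto and the implicit function theorem finishes the proof. Otherwise, let $\eta$ be the covector of Lemma~\ref{lem:abn}(b). Then $\Img[L]=\ker[\eta(2T)]$.

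\emph{Step 2: the forms $\lambda(t)S_{q_*(t)}|_{\F}$, $0<t<2T$, take values of both signs.} Suppose not. Replacing $\eta$ by $-\eta$ if necessary, we have $\lambda S|_\F\ge0$ on $[0,2T]$. This inequality then holds on all of $\R$. For $\Lambda>0$ this is clear. For $\Lambda<0$ the forms must vanish on $[0,T]$, and hence everywhere.

The zeros of $\lambda$ are simple and are zeros of $p$, and both functions are $C^2$. So $r=p/\lambda$ extends to a $C^1$ function on $\R$, with $r(t+T)=r(t)/\Lambda$. Since $\dot q_*=Yz_*+Zp$, we can write $\sigma=S(Yz_*)+lp$ with $l$ continuous. Where $\lambda\ne0$, equations~\eqref{eq:pdot} and~\eqref{eq:key} give
\[
\dot r=\frac{2\sigma}{\lambda}=\frac{2\lambda S(Yz_*)}{\lambda^2}+2lr\ \ge\ 2lr .
\]
By continuity, $r\exp(-2\int_0^tl)$ is nondecreasing on $\R$. If $r$ had a zero, it would have one in every period, and so it would vanish identically. Then $p\equiv0$, and~\eqref{eq:key} would give $g\equiv0$, which is excluded. Thus $r$ has no zeros.

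It follows that $\lambda(t_s)=0$, and $\lambda$ changes sign at $t_s$. The form $S|_\F$ is then nonnegative on one side of $t_s$ and nonpositive on the other, so it vanishes at $q_s$. In particular $\sigma(t_s)=0$, and $g=-\dot p=-r\dot\lambda\ne0$ at $t_s$. This contradicts the hypothesis.

\emph{Step 3: solving $\Phi=0$.} Let $H(a)=\eta(2T)\,\partial_a^2\Phi(x_*(0),0)[a,a]$ and $\|a\|=|\kappa|+\|w\|_{L^1}$. The second variational equation gives
\[
H(a)=\int_0^{2T}\eta\Big(d^2f[(\xi,w),(\xi,w)]+2\kappa(f_y\xi+f_zw)\Big)dt .
\]
We have $\sup|\xi|=O(\|a\|)$ and $\eta f_{zz}[w,w]=2\lambda S(Yw)$. Therefore
\begin{equation}\label{eq:hessian}
H(a)=2\int_0^{2T}\lambda S(Yw)\,dt+O(\|a\|^2).
\end{equation}
Fix a finite-dimensional subspace $N\subset\mathcal A$ that $L$ maps isomorphically onto $\Img[L]$. By Step~2, there are $t_\pm\in(0,2T)$ and $e_\pm\in\R^{n-1}$ such that $\lambda S(Ye_\pm)=\pm1$ at $t_\pm$.

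Let $\varphi$ be a smooth compactly supported function with $\int\varphi^2=1$, and put $w_\pm(t)=\varphi((t-t_\pm)/\delta)e_\pm$. Since $\|w_\pm\|_{L^1}=O(\delta)$, adding to $(0,w_\pm)$ an element of $N$ of size $O(\delta)$ produces $a_\pm\in\ker[L]$. By~\eqref{eq:hessian}, $H(a_\pm)=\pm2\delta+o(\delta)$. Fix $\delta>0$ so small that $H(a_-)<0<H(a_+)$.

Let $\Pi$ be the orthogonal projection onto $\Img[L]$. For $x_0$ near $x_*(0)$ and small $a\in\mathrm{span}\{a_-,a_+\}$, the implicit function theorem gives a smooth $b(x_0,a)\in N$ with $b(x_*(0),0)=0$ and
\[
\Pi\,\Phi\big(x_0,a+b(x_0,a)\big)=0 .
\]
Since $La=0$, we have $b(x_*(0),a)=O(|a|^2)$. Hence the remaining scalar component $\Theta(x_0,a)=\eta(2T)\Phi(x_0,a+b(x_0,a))$ satisfies
\[
\Theta(x_*(0),\varepsilon a_\pm)=\tfrac12\varepsilon^2H(a_\pm)+O(\varepsilon^3).
\]
For each small $\varepsilon>0$ these two values have opposite signs, and this persists for $x_0$ close to $x_*(0)$. So $\Theta(x_0,\cdot)$ vanishes at some point $a$ of the segment from $\varepsilon a_-$ to $\varepsilon a_+$. Then $a+b(x_0,a)$ is the required zero of $\Phi(x_0,\cdot)$.
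\end{proof}

\begin{rem}
Suppose that $S_q|_\F\ne0$ at every configuration with $g\ne0$, as is the case for the PVTOL aircraft. Then every periodic trajectory that is excluded by Theorem~\ref{thm:vhc}(i) or (ii) is orbitally controllable.
\end{rem}

\subsection{An Exact Test for Exponential Stabilizability}

Equation~\eqref{eq:key} leaves only one candidate for an abnormal covector, up to a factor. On the set $\{t\mid p(t)\ne0\}$ define
\[
m=-\frac{\sigma+g}{p},\qquad
\eta_0=\big(-m\,\omega-2S_{q_*}(\dot q_*,\cdot),\ 1\big),\qquad
R=\dot\eta_0+m\eta_0+\eta_0f_y .
\]
The row vector $R$ is computed from the trajectory by differentiation alone.

\begin{thm}\label{thm:test}
Let $q_*$ be a smooth simple periodic trajectory on which all zeros of $p$ have finite order. Choose the time origin so that $p(0)\ne0$.
\begin{enumerate}
\item[(a)] If $R\not\equiv0$, then for every $c>0$ a smooth feedback stabilizes $q_*$ at rate $c$.
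\item[(b)] If $R\equiv0$, then all poles of $g/p$ are simple. A smooth feedback stabilizing $q_*$ at some positive rate exists if and only if the Cauchy principal value satisfies
\[
\mathrm{p.v.}\int_0^T\frac{g(t)}{p(t)}\,dt<0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
On an interval where $p\ne0$, Lemma~\ref{lem:abn} shows that any abnormal covector has the form $\lambda\eta_0$, with $\dot\lambda=m\lambda$ and $\lambda\ne0$. Direct substitution gives $\eta_0f_z=0$ and $\eta_0f=0$. So such a covector $\lambda\eta_0$ is abnormal exactly when $R=0$ on the interval. Part (a) now follows from Lemma~\ref{lem:transverse}.

Let $R\equiv0$. Then every component of $\{p\neq0\}$ carries an abnormal covector. It extends to the endpoints, because it solves a linear equation with smooth coefficients.

We claim that at a zero $t_s$ of $p$, the covectors from the two sides are proportional. On each side, $m=\dot\lambda/\lambda=j/(t-t_s)+O(1)$, where $j\in\{0,1\}$ is the order of vanishing of $\lambda$. The function $m$ is a smooth function divided by a power of $t-t_s$, so $j$ is the same on both sides. If $j=1$, then $\lambda(t_s)=0$ on both sides. If $j=0$, then $m$ is smooth at $t_s$, and $\dot\lambda(t_s)=m(t_s)\lambda(t_s)$ on both sides. In either case the claim follows from~\eqref{eq:etaq}.

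After rescaling, the pieces join into an abnormal covector on $\R$. By Lemma~\ref{lem:abn}(b), it is unique up to a factor and satisfies $\eta(t+T)=\Lambda\eta(t)$. Formula~\eqref{eq:residue} shows that the poles of $g/p$ are simple. For $\mu=\lambda p$ we have $\frac d{dt}\log|\mu|=-2g/p$, and $|\mu(t_s+s)/\mu(t_s-s)|\to1$ as $s\to0$. Hence
\[
|\Lambda|^{-1}=\exp\Big(2\,\mathrm{p.v.}\!\int_0^T\frac gp\,dt\Big).
\]
By Lemma~\ref{lem:transverse}(a), the solutions of~\eqref{eq:chi} on $\R$ form a line and satisfy $\chi(\tau+T)=\Lambda\chi(\tau)$. The product $\chi\rho$ is constant along solutions of the transverse linearization, for any input. So $\Lambda^{-1}$ is its only uncontrollable Floquet multiplier.

A linear periodic system can be made exponentially stable by a periodic gain if and only if all its uncontrollable multipliers lie in the open unit disk~\cite{Bittanti85}. If $|\Lambda|>1$, we thus obtain a stabilizing gain $K$, which may be taken smooth by approximation. The feedback $w=K(\tau)\rho$ then stabilizes~\eqref{eq:transverse} exponentially.

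Conversely, a smooth feedback equal to $u_*$ on the orbit has the form $w=K(\tau)\rho+O(|\rho|^2)$. So $\Lambda^{-1}$ is an eigenvalue of the derivative of the closed-loop Poincar\'e map. An exponential estimate for $d$ forces $|\Lambda|>1$.
\end{proof}

\section{Example: Pendubot Trajectories}\label{sec:pendubot}

The Pendubot is a two-link pendulum driven at the first joint. Let $(q_1,q_2)\in\R^2$ be the angles of the links from the downward vertical. With $B_\perp=(0,1)$, the Lagrange equation for $q_2$ gives
\begin{gather*}
p=k_1\cos(q_1-q_2)\,\dot q_1+k_2\dot q_2,\qquad g=k_3\sin q_2,\\
S_q(v)=k_1\sin(q_1-q_2)\,v_1v_2 ,
\end{gather*}
with positive constants $k_1,k_2,k_3$. The space $\F$ is spanned by $v=(k_2,-k_1\cos(q_1-q_2))^\top$, and $S_q(v)=-\frac12k_1^2k_2\sin2(q_1-q_2)$. For motions that are periodic in $\R^2$, and for all values of the parameters, we conclude the following.
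\begin{itemize}
\item By Corollary~\ref{cor:noneq}, every simple periodic motion during which the second link is never vertical admits no VHC and can be stabilized at any rate.
\item By Theorem~\ref{thm:ctrl}, a nonconstant periodic motion is orbitally controllable if $p$ vanishes at an instant when the links are neither parallel nor perpendicular. Indeed, $p\equiv g\equiv0$ holds only for constant motions.
\end{itemize}

Periodic motions with $g\neq0$ are supplied by the existence theorem of~\cite{Surov18}, in the form given in~\cite[Theorem~1 and Remark~1]{Surov25}. Suppose that on an open interval $\gamma>0$ and $\alpha$ has a single zero $\theta_s$, with $\alpha'(\theta_s)>0$ and $\beta(\theta_s)/\alpha'(\theta_s)<-1/2$. Then, for any $\theta_1<\theta_s<\theta_2$ in this interval, \eqref{eq:reduced} has a periodic $C^2$ solution that comes to rest at $\theta_1$ and $\theta_2$.

For any system~\eqref{eq:sys}, these hypotheses can be met near each configuration $q_s$ at which $g(q_s)S_{q_s}(v)>0$ for some $v\in\F(q_s)$. Normalize $g(q_s)>0$ and take $\phi(\theta)=q_s+\theta v+k\theta^2Z(q_s)$. Then $\alpha(0)=0$ and $\alpha'(0)-\beta(0)=S_{q_s}(v)$, and $k$ can be chosen so that $\alpha'(0)=-\beta(0)>0$. For the Pendubot, this covers all configurations with $\sin q_2\,\sin2(q_1-q_2)<0$.

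Every periodic motion obtained from that existence theorem has rest times and satisfies $g>0$. By Corollary~\ref{cor:noneq}, all the simple ones are exponentially orbitally stabilizable, for every system~\eqref{eq:sys}. This applies in particular to the PVTOL family of~\cite[Section~4]{Surov25}.

\section{Discussion on the Exceptional Cases}\label{sec:discussion}

Conditions~\eqref{eq:surov} alone do not imply stabilizability. Both exceptions in Theorem~\ref{thm:exp}(a) already occur for the planar oscillator
\[
\ddot q+q=B(q)u,\qquad q_*(t)=(\cos t,\sin t)^\top,\qquad u_*=0 .
\]

\begin{prop}\label{prop:sharp}
In both of the following cases, $q_*$ is simple and satisfies~\eqref{eq:surov} at $t_s=\pi/2$.
\begin{enumerate}
\item[(a)] For $B=(1,0)^\top$ on $\R^2$ we have $S\equiv0$, so $\sigma(t_s)=0$. The trajectory cannot be stabilized at any rate and is not orbitally controllable.
\item[(b)] For $B=(q_2,q_1)^\top$ on $\R^2\setminus\{0\}$ we have $\sigma(t_s)=-g(t_s)$. The trajectory is orbitally controllable, but no continuous feedback stabilizes it at a positive rate.
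\end{enumerate}
\end{prop}

\begin{proof}
(a) Here $p=\dot q_2$ and $g=q_2$. The quantity $q_2^2+\dot q_2^2$ is conserved for every input, so a solution on which it differs from $1$ cannot approach the orbit.

(b) With $B_\perp=(q_1,-q_2)$ we find $p=-\sin2t$, $g=\cos2t$ and $\sigma=-\cos2t$. Since $\sigma(t_s)\ne0$, Theorem~\ref{thm:ctrl} applies.

The function $I=\dot q_1\dot q_2+q_1q_2$ vanishes on the orbit and satisfies $\dot I=u\,q^\top\dot q$. Near the orbit $q^\top\dot q=O(d)$. So a continuous feedback that vanishes on the orbit gives $\dot I=o(d)$. If it stabilized $q_*$ at a positive rate, integration over $[0,\infty)$ would give $I=o(d)$ for initial states near the orbit. This is impossible, because the gradient of $I$ is nonzero on the orbit.
\end{proof}

Thus neither exceptional value can be removed from Theorem~\ref{thm:exp}(a), and the condition on $S_{q_s}$ cannot be removed from Theorem~\ref{thm:ctrl}. Under~\eqref{eq:surov}, the two exceptions differ in nature. The value $\dot p/g=-1$ can reflect a conservation law that no input affects. The value $\dot p/g=-2$ can prevent exponential stabilization, but it never prevents orbital controllability, since it implies $\sigma(t_s)\neq0$.

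\section{Concluding Remarks}\label{sec:conclusion}

For smooth trajectories on which the zeros of $p$ have finite order, the poles of $g/p$ govern both questions raised in the Introduction. Away from rest times, a VHC exists locally exactly when $g/p$ has no pole. On a simple periodic trajectory, a zero of $p$ of order $k$ makes the transverse linearization controllable unless $g/p$ has a simple pole there with residue $-k/2$ or $-(k+1)/2$. The observation of~\cite{Surov25}, that controlled invariance excludes stabilizable motions, therefore extends from the PVTOL aircraft to general systems~\eqref{eq:sys}, with explicit exceptions.

Several cases are not treated here. We have not characterized the existence of a VHC at rest times where $p$ vanishes to infinite order, nor the extension of a VHC to all of $Q$. We give no criterion for orbital controllability when $S_q|_\F$ vanishes at every zero of $p$. Finally, the proofs use a single unactuated direction and the absence of forces linear in the velocity.

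\begin{thebibliography}{99}
\bibitem{Shiriaev05} A. Shiriaev, J. W. Perram and C. Canudas-de-Wit, Constructive tool for orbital stabilization of underactuated nonlinear systems: virtual constraints approach, IEEE Trans. Automat. Control 50 (2005), 1164--1176.
\bibitem{Maggiore13} M. Maggiore and L. Consolini, Virtual holonomic constraints for Euler--Lagrange systems, IEEE Trans. Automat. Control 58 (2013), 1001--1008.
\bibitem{Consolini18} L. Consolini, A. Costalunga and M. Maggiore, A coordinate-free theory of virtual holonomic constraints, J. Geom. Mech. 10 (2018), 467--502.
\bibitem{Surov25} M. Surov, Virtual holonomic constraints in motion planning: revisiting feasibility and limitations, arXiv:2505.07983, 2025.
\bibitem{Surov18} M. Surov, S. V. Gusev and A. S. Shiriaev, New results on trajectory planning for underactuated mechanical systems with singularities in dynamics of a motion generator, Proc. IEEE Conference on Decision and Control, 2018, 6900--6905.
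\bibitem{Mohammadi17} A. Mohammadi, M. Maggiore and L. Consolini, On the Lagrangian structure of reduced dynamics under virtual holonomic constraints, ESAIM Control Optim. Calc. Var. 23 (2017), 913--935.
\bibitem{Banaszuk95} A. Banaszuk and J. Hauser, Feedback linearization of transverse dynamics for periodic orbits, Systems Control Lett. 26 (1995), 95--105.
\bibitem{Saetre19} C. F. S{\ae}tre, A. Shiriaev, S. Pchelkin and A. Chemori, Excessive transverse coordinates for orbital stabilization of (underactuated) mechanical systems, arXiv:1910.00537, 2019.
\bibitem{Surov25b} M. Surov, Orbital stabilization and time synchronization of unstable periodic motions in underactuated robots, arXiv:2509.20082, 2025.
\bibitem{Nam92} K. Nam and A. Arapostathis, A sufficient condition for local controllability of nonlinear systems along closed orbits, IEEE Trans. Automat. Control 37 (1992), 378--380.
\bibitem{Grochowski14} M. Grochowski, Local controllability around closed orbits, Bull. Polish Acad. Sci. Math. 62 (2014), 77--85.
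\bibitem{Cortes00} J. Cort\'es and S. Mart\'{\i}nez, Characterization of local configuration controllability for a class of mechanical systems, arXiv:math/0009095, 2000.
\bibitem{Whitney43} H. Whitney, Differentiable even functions, Duke Math. J. 10 (1943), 159--160.
\bibitem{Agrachev04} A. A. Agrachev and Yu. L. Sachkov, Control Theory from the Geometric Viewpoint, Springer, 2004.
\bibitem{Chyba02} M. Chyba, N. E. Leonard and E. D. Sontag, Singular trajectories in multi-input time-optimal problems: application to controlled mechanical systems, arXiv:math/0205017, 2002.
\bibitem{Rugh96} W. J. Rugh, Linear System Theory, 2nd ed., Prentice Hall, 1996.
\bibitem{Bittanti85} S. Bittanti and P. Bolzern, Stabilizability and detectability of linear periodic systems, Systems Control Lett. 6 (1985), 141--145.
\end{thebibliography}

\end{document}
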